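# On the Hardness of Learning Gaussian Mixtures via Over-Parameterized EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation-Maximization (EM) is the standard algorithm for fitting Gaussian mixtures, and a standard remedy for its bad fixed points is to fit more components than the target has. Recent theory supports this remedy for well-separated components of known variance. Whether it makes EM efficient on general mixtures, whose covariances are unequal and must be learned, has remained open. We show that it does not.

For every $n$ between a constant and $\exp(d^{1/20})$, we construct a uniform mixture of four spherical Gaussians in $\mathbb R^d$ with the following property. With probability 0.99, population EM with $n$ components, seeded at random data points, stays at total variation distance at least $1/3$ from the target for $\exp(d/\mathrm{polylog}\,n)$ iterations. All weights, means and covariances are updated exactly. More generally, adding two light Gaussians can force EM to fit an entire mixture with a single component. The proof adapts the masking mechanism that Cheng, Fu and Farnia identified for Langevin dynamics.

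## 1 Introduction

The EM algorithm [1] is a basic tool for clustering and density estimation. Given a target $P$ and weighted Gaussians $f_j=w_j\mathcal N(\mu_j,\Sigma_j)$ for $j\in[n]$, it computes the responsibilities $\rho_j=f_j/\sum_i f_i$ and updates

$$
w_j\leftarrow \mathbb E_P[\rho_j],\qquad \mu_j\leftarrow\frac{\mathbb E_P[\rho_j\,x]}{w_j},\qquad \Sigma_j\leftarrow\frac{\mathbb E_P[\rho_j\,xx^\top]}{w_j}-\mu_j\mu_j^\top .
$$

EM converges globally for two balanced Gaussians of known covariance [2, 3]. With three or more components the likelihood has bad local maxima, and randomly seeded EM can fail [5]. Over-parameterization is the natural response, because enough seeds leave no cluster short of components. It provably helps for well-separated spherical mixtures [6, 8]. This raises the following question.

*Does over-parameterization make randomly seeded EM efficient on general Gaussian mixtures, when weights, means and covariances are all learned?*

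The closest negative result [10] concerns gradient updates of the means, with the covariances fixed. Such a bound does not transfer to EM. A gradient step is proportional to the responsibility mass of the component, so a component that receives little data hardly moves. EM divides by that mass. An exponentially light component can therefore move far, and regain constant weight, in one iteration.

In this work, we answer the question in the negative. Our starting point is an idea of Cheng, Fu and Farnia [11]. They show that a light, wide mode can mask narrow modes from Langevin dynamics, so that the dynamics follows a surrogate process which sees only the wide mode. We find the same effect in the parameter space of EM. Each M-step matches the moments of $f_j\cdot P/p$, where $p=\sum_i f_i$. In a region dominated by one correctly fitted mode, $P/p$ is exponentially close to 1. Every spare component in that region is then almost a fixed point, however poor the fit is elsewhere.

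The main task is to show that *all* spare components reach this region, including those seeded inside the masked modes. We use a mode whose variance lies slightly above the average variance of the data. After four iterations it has absorbed all but two of the components.

Our contributions are:

- An $\exp(d/\mathrm{polylog}\,n)$ iteration lower bound for over-parameterized EM on four Gaussians, with spherical, diagonal or full covariance updates.
- A general masking theorem, in which two components of arbitrarily small constant weight make EM fit a hidden mixture with one Gaussian.
- Extensions to k-means++ seeding, to initial variances computed from the data, and to finite samples.

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and TV for total variation distance. Distributions are identified with their densities, and $\xi\sim\mathcal N(0,I_d)$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on the weight $\omega$ in Definition 1 and may change from line to line.

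## 2 Related Works

**Convergence Guarantees of Over-Parameterized EM:** Dasgupta and Schulman [6] analyzed two rounds of EM with surplus seeds and pruning on separated spherical mixtures. Xu, Fazel and Du [7] proved global convergence of over-parameterized gradient EM when the target is one Gaussian. Zhou, Xu, Fazel and Du [8] obtained a polynomial rate for well-separated mixtures with identity covariances, using logarithmic over-parameterization. Local rates are studied in [9].

**Hardness of EM in Mixture Distributions:** Jin et al. [5] answered a question of Srebro [4] by constructing bad local maxima, with fixed weights and variances and the correct number of components. Over-specification can slow EM to a polynomial rate [12], and specially placed initial means can stall gradient EM for exponentially long [7]. Zhang, Zhou, Xu, Fazel and Du [10] proved that separation $d^{1/2-\epsilon}$ does not guarantee sub-exponential convergence of randomly initialized, over-parameterized gradient EM. Our bound is for exact M-steps with learned covariances. Our targets have nested modes, so they do not satisfy the separation assumptions of [6, 8].

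**Connections to Sampling and to Component Splitting:** Unequal variances are a known obstacle for samplers [15]. From [11] we take the masking mode and the comparison with a surrogate recursion whose error grows linearly in time. Configurations in which one component covers several clusters while several share another are described in [13] and motivate split-and-merge heuristics [14]. The instability of nearly coincident components is classical [16]. Our contribution is to show that this instability drives randomly seeded EM into a masked configuration and that EM then stays there.

## 3 Preliminaries

### 3.1 Expectation-Maximization

Let $\mathcal S$ be the space of symmetric matrices, of diagonal matrices, or of multiples of $I$. All results hold for each choice. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. It is an average of orthogonal conjugations. Hence it fixes $I$, preserves traces and positive semidefiniteness, and increases neither matrix norm.

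For a finite measure $\nu$ with mass $w$, mean $\mu$ and covariance $\Sigma$, put $\mathcal M(\nu)=w\,\mathcal N(\mu,\Pi\Sigma)$. Population EM is the iteration

$$
f_{j,t+1}=\mathcal M(\rho_{j,t}P),\qquad \rho_{j,t}=f_{j,t}/p_t,\qquad p_t=\sum_{j=1}^n f_{j,t}.
$$

It starts from $f_{j,0}=\frac1n\mathcal N(\mu_j,\Sigma_0)$. In *random seeding*, the $\mu_j$ are independent draws from $P$. In *k-means++ seeding* [17], $\mu_1\sim P$ and each later $\mu_j$ has density proportional to $\min_{i<j}\|x-\mu_i\|^2P(x)$.

### 3.2 Masked Mixture Distributions

**Definition 1.** Let $\omega\in(0,1/4]$, $\sigma\in(0,1/10]$ and $\kappa\in(0,1/4]$. Let $Y$ be a centered random vector, independent of $\xi$, with finitely many values, all in the unit ball of $e_1^\perp$. Put $\Sigma_{\rm in}=\sigma^2I+\Pi\,\mathrm{Cov}(Y)$, and suppose that every value $y$ satisfies

$$
y^\top\Sigma_{\rm in}^{-1}y\le d. \tag{1}
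$$

Let $P_{\rm in}$ be the law of $e_1+Y+\sigma\xi$, and let $P_{\rm mid}=\mathcal N(0,I)$ and $P_{\rm out}=\mathcal N(0,\tau I)$. The *masked mixture* is

$$
P=(1-2\omega)P_{\rm in}+\omega P_{\rm mid}+\omega P_{\rm out},
$$

where $\tau\in[2.9,1/\omega]$ is determined by

$$
(1-2\omega)\sigma^2+\omega+\omega\tau=v:=1-\kappa^4 .
$$

Its *collapsed version* $P_{\rm trap}$ is obtained by replacing $P_{\rm in}$ with the single Gaussian $G_{\rm in}=\mathcal N(e_1,\Sigma_{\rm in})$.

Condition (1) is automatic when $\sigma\ge d^{-1/2}$. So, up to a similarity, $P_{\rm in}$ can be any mixture of at most $d$ spherical Gaussians of equal variance whose means lie within $\sqrt d$ standard deviations of the overall mean. Condition (1) also holds for every $\sigma$ when $Y$ is uniform on $\{\pm e_2\}$, because its left side then equals $\mathrm{tr}(\Sigma_{\rm in}^{-1}\Pi\,\mathrm{Cov}(Y))$.

## 4 Theoretical Analysis of the Hardness of EM

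Throughout, $\kappa_0$ is a sufficiently small constant and $C_0$ is a sufficiently large one. Both depend only on $\omega$.

### 4.1 EM in the Uniform 4-Gaussian Model

We first take $\omega=1/4$ and $Y$ uniform on $\{\pm e_2\}$:

$$
P=\tfrac14\Big[\mathcal N(e_1+e_2,\sigma^2I)+\mathcal N(e_1-e_2,\sigma^2I)+\mathcal N(0,I)+\mathcal N(0,\tau I)\Big],\qquad \tau=3-2\sigma^2-4\kappa^4. \tag{2}
$$

**Theorem 1.** Let $\kappa\le\kappa_0$, $n\le e^{1/\kappa}$ and $\kappa^{17}d\ge C_0\log(nd/\sigma)$. Run EM on (2) with either seeding and $\Sigma_0=\kappa^{-10}d\,I$. With probability at least $1-C\kappa-Ce^{-cn}$,

$$
\mathrm{TV}(p_t,P)\ge\tfrac13\qquad\text{for all }\ 4\le t\le\exp(\kappa^{17}d/2).
$$

The proof is in Appendix A.2. For a large constant $n$, the bound is $e^{\Omega(d)}$. Taking $\kappa$ of order $1/\log n$ and $\sigma\ge1/\mathrm{poly}(d)$ gives $\exp(\Omega(d/\log^{17}n))$ for $n$ up to $\exp(d^{1/20})$. Since EM commutes with dilations, shrinking the target gives the same result for $\Sigma_0=I$.

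Poor conditioning is not the cause, since for $\sigma=1/10$ all four variances lie in $[0.01,3]$. Nor is the closeness of the two merged modes, since for $\sigma=d^{-100}$ they are $2d^{100}$ standard deviations apart. Other algorithms learn mixtures of four Gaussians in polynomial time [19].

### 4.2 EM in General Masked Mixtures

Theorem 1 is a special case of a result that allows any hidden mixture and a wide range of initial variances.

**Assumption 1.** We have $\kappa\le\kappa_0$, $n\le e^{1/\kappa}$ and $\|\Sigma_0-v_0I\|\le1$, where $\Lambda:=d^2/v_0$ satisfies

$$
C_0\,\kappa^{-7}\log(nd/\sigma)\le\Lambda\le\kappa^{10}d .
$$

For constant $\kappa$ and $\sigma$, this allows $v_0$ to range from order $d$ to order $d^2/\log d$.

**Theorem 2.** Run EM on a masked mixture with either seeding, under Assumption 1. Let $T=\exp(\kappa^7\Lambda/2)$. With probability at least $1-C\kappa-Ce^{-cn}$,

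$$
\mathrm{TV}(p_t,P_{\rm trap})\le 1/T\qquad\text{for all }\ 4\le t\le T,
$$

and during these iterations three components carry all but $1/T$ of the weight.

For example, if $\omega=0.001$, $\sigma\le0.001$ and $Y$ is uniform on $\{\pm e_2\}$, then $\mathrm{TV}(p_t,P)\ge0.99$ throughout this period.

The proof, in Appendix A.1, follows the trajectory through five stages.

1. After the first iteration, every component is close to the best single Gaussian. Their variances differ slightly, according to the first coordinates of their seeds.
2. The second iteration multiplies these differences by a factor of order $d$.
3. In the third, the narrowest component takes $P_{\rm in}$ and the widest takes the other two modes. The likelihood on $P_{\rm mid}$ is the least sensitive to variance, because $v$ is close to 1. So every other component receives almost all of its tiny mass from $P_{\rm mid}$.
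4. In the fourth, the second widest component takes over $P_{\rm mid}$.
5. From then on, $P_{\rm mid}$ masks the hidden mixture from the remaining $n-3$ components.

### 4.3 Iteration Complexity with Data-Dependent Variances and Finite Samples

A textbook initialization uses the variance of the data [18, Section 8.5.1]. Two distant copies of a masked mixture defeat this choice as well. For a density $Q$, write

$$
\widetilde Q=\tfrac12Q(\cdot-r\mathbf 1_d)+\tfrac12Q(\cdot+r\mathbf 1_d),\qquad r^2=\kappa^{-10}d-v-1 .
$$

**Theorem 3.** Let $P$ be a masked mixture, with $\kappa,n,d$ as in Theorem 1. Run EM on $\widetilde P$ with either seeding. Let $\Sigma_0$ be the diagonal part of $\mathrm{Cov}(\widetilde P)$, or its average diagonal entry times $I$. Let $T=\exp(\kappa^{17}d/2)$. With probability at least $1-C\kappa-Ce^{-cn}$,

$$
\mathrm{TV}(p_t,\widetilde P_{\rm trap})\le1/T\qquad\text{for all }\ 4\le t\le T.
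$$

For the model (2), $\widetilde P$ is a uniform mixture of eight spherical Gaussians, and $\mathrm{TV}(p_t,\widetilde P)\ge1/3$ during these iterations.

The trap is also present with finitely many samples.

**Theorem 4.** The conclusion of Theorem 2 holds for EM run on the empirical measure of $N\ge e^{3\Lambda}$ independent samples from $P$, with the first $n$ samples as seeds.

For constant $\kappa$ and $\sigma$, we may take $\Lambda$ to be a large multiple of $\log d$. Polynomially many samples then suffice for the trap to last any prescribed polynomial number of iterations. Theorems 3 and 4 are proved in Appendix B.

## 5 Conclusion

We showed that over-parameterization does not make EM efficient on general Gaussian mixtures, even with four true components and $\exp(d^{1/20})$ fitted ones. One mode absorbs the spare components and then masks the rest of the target from them.

Our theorems bound the escape time from below. They do not decide whether EM eventually escapes. They also assume a common initial covariance, so they do not cover starts refined by Lloyd's algorithm or variances estimated separately around each seed. We have not optimized the powers of $\kappa$.

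## Appendix A. Iteration Complexity of EM in Masked Mixtures

We work under Assumption 1 and use the scales

$$
h=\frac{\Lambda}{d}=\frac d{v_0}\le\kappa^{10},\qquad U=\frac h\kappa,\qquad \theta=h\kappa^8,\qquad K=\kappa^7\Lambda,\qquad L=\kappa^{5/2}\Lambda .
$$

The assumption implies

$$
d\ge\kappa^{-17},\qquad \max\{U^2,\ U/d,\ h/\sqrt d\}\le\theta,\qquad e^K\ge(nd/\sigma)^{C_0}. \tag{3}
$$

A draw from $P$ can be written as $A+\sqrt V\xi$, where $(A,V)$ are the mean and variance of a random true component. Here $\|A\|\le\sqrt2$, $V\le\tau$ and $\mathbb EV=v$. The best single Gaussian is $G=\mathcal M(P)=\mathcal N(\bar m,\bar\Sigma)$. Its mean is $\bar m=(1-2\omega)e_1$, and $\bar\Sigma-vI$ is positive semidefinite with trace at most 2. Define

$$
q(x)=\frac{\|x\|^2-vd}{2v^2}.
$$

We measure functions, quadratics, signed measures and pairs of weighted Gaussians as follows:

- $\|\phi\|_\psi=\inf\{\eta>0:\mathbb E_Pe^{|\phi|/\eta}\le2\}$.
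- $[\phi]=\|M\|_*+\|l\|+|a|$ for $\phi=x^\top Mx+\langle l,x\rangle+a$.
- $\|\nu\|_{\rm m}=|\int d\nu|+\|\int x\,d\nu\|+\|\int xx^\top d\nu\|$.
- $D(f,g)=\sup_x|\log f(x)-\log g(x)|/(d+\|x\|^2)$.

Note that $\|\nu\|_{\rm m}\le2\int(1+\|x\|^2)\,d|\nu|$. One-dimensional marginals of $P$ have bounded fourth moments, so Cauchy–Schwarz gives

$$
\|\phi P\|_{\rm m}\le C\|\phi\|_{L^2(P)}. \tag{4}
$$

We first record four elementary lemmas.

**Lemma 1.** If $\phi=x^\top Mx+\langle l,x\rangle+a$ has $\|M\|+\|l\|\le c$, then $\mathbb E_Pe^{|\phi|}\le2e^{C[\phi]}$. Every quadratic satisfies $\|\phi\|_\psi\le C[\phi]$.

*Proof.* Given $(A,V)$, write $\phi=V\xi^\top M\xi+\langle l',\xi\rangle+a'$, with $\|l'\|=O(\|M\|+\|l\|)$ and $|a'|=O([\phi])$. Then

$$
\log\mathbb E_\xi e^{\pm\phi}=\pm a'-\tfrac12\log\det(I\mp2VM)+\tfrac12l'^\top(I\mp2VM)^{-1}l'\le C[\phi].
$$

For the second claim, apply the first to $c\phi/[\phi]$ and use Jensen's inequality. ∎

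**Lemma 2.** Let $w$ be a positive probability vector, and let $\|\delta_j\|_\psi\le\eta\le c$ for all $j$. Put $\rho_j=w_je^{\delta_j}/\sum_iw_ie^{\delta_i}$ and $\bar\delta=\sum_iw_i\delta_i$. Then

$$
\|\rho_j/w_j-1-(\delta_j-\bar\delta)\|_{L^2(P)}\le C\eta^2 .
$$

*Proof.* Let $H=\log\sum_iw_ie^{\delta_i}$. Jensen's inequality and $\log y\le y-1$ give

$$
0\le H-\bar\delta\le\sum_iw_i\delta_i^2e^{|\delta_i|}.
$$

Hence $\|H-\bar\delta\|_{L^2}=O(\eta^2)$. Also $e^{|H|/\eta}\le\sum_iw_ie^{|\delta_i|/\eta}$, so $\|H\|_\psi\le\eta$. Now apply $|e^y-1-y|\le y^2e^{|y|}$ to $y=\delta_j-H$. ∎

**Lemma 3.** Let $\|m-\bar m\|\le\alpha\le1$ and $\Sigma=\bar\Sigma+uI+E$, with $|u|+\|E\|\le1/4$. Then $\log(\mathcal N(m,\Sigma)/G)=uq+\varepsilon$, where $\varepsilon=x^\top Mx+\langle l,x\rangle+a$ satisfies

$$
[\varepsilon]=O(du^2+|u|+\|E\|_*+\alpha),\qquad \|M\|+\|l\|=O(|u|+\|E\|+\alpha).
$$

*Proof.* Let $\Delta=uI+E$. For $s\in[0,1]$, the matrix $(\bar\Sigma+s\Delta)^{-1}$ has bounded operator norm. It differs from $I/v$ by $O(1+d|u|+\|E\|_*)$ in nuclear norm. Therefore both

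$$
2M=\bar\Sigma^{-1}\Delta\Sigma^{-1}-uv^{-2}I
$$

and

$$
\log\frac{\det\Sigma}{\det\bar\Sigma}-\frac{du}v=\int_0^1\mathrm{tr}\big((\bar\Sigma+s\Delta)^{-1}\Delta\big)\,ds-\frac{du}{v}
$$

are $O(du^2+|u|+\|E\|_*)$, the first in nuclear norm. Also $\|M\|=O(|u|+\|E\|)$. The remaining terms are $l=\Sigma^{-1}m-\bar\Sigma^{-1}\bar m$ and $\frac12(\bar m^\top\bar\Sigma^{-1}\bar m-m^\top\Sigma^{-1}m)$. Both are $O(\alpha+\|\Delta\|)$. ∎

**Lemma 4.** Let $\nu'$ have mass $W$, covariance at least $\sigma^2I$, and $\int\|x\|^2d\nu'\le CdW$. If $\|\nu-\nu'\|_{\rm m}\le\zeta W$ with $\zeta\le(\sigma/d)^2$, then $D(\mathcal M\nu,\mathcal M\nu')\le Cd^2\zeta/\sigma^4$.

*Proof.* The log-masses differ by $O(\zeta)$, the means by $O(\sqrt d\,\zeta)$, and the covariances by $O(d\zeta)\le\sigma^2/2$. After applying $\Pi$, the precisions therefore differ by $O(d\zeta/\sigma^4)$ and the log-determinants by $O(d^2\zeta/\sigma^2)$. Both means have norm $O(\sqrt d)$. Substituting into the Gaussian log-density gives the claim. ∎

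### A.1 Proof of Theorem 2

The seeds enter the proof only through the following property. Let $\mathbb B=\{x:\|x\|^2\le2\tau d\}$, so that $P(\mathbb B^c)\le e^{-cd}$.

**Definition 2.** Let $z_j=\langle\mu_j,e_1\rangle$, and relabel the seeds so that $z_1\le\dots\le z_n$. The seeds are *generic* if $n\ge4$, every $\mu_j$ lies in $\mathbb B$, every $|z_j|\le1/\kappa$, and

$$
\min\{z_2-z_1,\ z_3-z_2,\ z_n-z_{n-1}\}\ge\kappa^2 .
$$

The next lemma allows discarded draws, which are needed in Appendix B.

**Lemma 5.** Make $n$ successive draws, each either discarded or retained as a seed. Suppose that, given the past, the $j$-th draw is retained with sub-probability density $\phi_jP$, where

- (a) $\phi_j(x)\le C(1+\|x\|^2/d)$;
- (b) $\mathbb E_{P_{\rm out}}[\phi_j\mid x_1=z]\ge c$ for all $z$, when $j\ge3$.

Then the retained seeds are generic with probability at least $1-C\kappa-Ce^{-cn}$. The same conclusion holds for random and k-means++ seeding from $P$.

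*Proof.* Let $\gamma(z)=e^{-z^2/(2\tau)}$ and $\Gamma(z)=\int_z^\infty\gamma$. The first coordinate under $P$ has law $(1-2\omega)\mathcal N(1,\sigma^2)+\omega\mathcal N(0,1)+\omega\mathcal N(0,\tau)$. So for $|z|\ge2$, the conditional density of the first coordinate of a seed is at most $C(1+z^2/d)\gamma(z)$. For $j\ge3$ it is at least $c\gamma(z)$.

By a union bound, all seeds lie in $\mathbb B$ and satisfy $|z_j|\le1/\kappa$, except with probability $Cn(e^{-cd}+e^{-c/\kappa^2})\le\kappa$.

Let $m_*=\min\{n\Gamma(2),\kappa^{-1/4}\}$, and define $z_*\ge2$ by $n\Gamma(z_*)=m_*$. Since $n\le e^{1/\kappa}$, we have $z_*\le C\kappa^{-1/2}$. Each draw after the second exceeds $z_*$ with conditional probability at least $cm_*/n$, and the same holds for falling below $-z_*$. Hence at least three seeds lie on each side, except with probability $Ce^{-cm_*}\le\kappa+Ce^{-cn}$.

Now count pairs of seeds with $z_*\le|z_i|,|z_j|\le1/\kappa$ and $|z_i-z_j|<\kappa^2$. Using $\gamma(z_*)\le Cz_*\Gamma(z_*)$, their expected number is at most

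$$
Cn^2\,\Gamma(z_*)\,\kappa^2\gamma(z_*)\le C\kappa^2z_*m_*^2\le C\kappa .
$$

This proves the first claim.

Random seeding has $\phi_j=1$. For k-means++, let $R(x)$ be the distance to the nearest earlier seed. While the earlier seeds lie in $\mathbb B$, we have $R^2\le C(d+\|x\|^2)$. Under $P_{\rm out}$ conditioned on $x_1$, the squared distance to any fixed point stochastically dominates $\tau\chi^2_{d-1}$. It therefore exceeds $d$ with probability $1-e^{-cd}$, and a union bound gives $\mathbb E_{P_{\rm out}}[R^2\mid x_1]\ge d/2$. Thus $\phi_j=R^2/\mathbb E_PR^2$ satisfies (a) and (b). If a seed leaves $\mathbb B$, replace all later draws by draws from $P$. This does not change the event that the seeds are generic. ∎

The rest of the proof is deterministic. For use in Appendix B, we allow errors. An *inexact trajectory* starts from equal weights and the covariance $\Sigma_0$, and satisfies

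$$
f_{j,t+1}=\mathcal M(\nu_{j,t}),\qquad \|\nu_{j,t}-\rho_{j,t}P\|_{\rm m}\le e^{-\Lambda}.
$$

**Proposition 1.** Consider an inexact trajectory with generic seeds. For $4\le t\le e^{K/2}$, we have $\|p_t-P_{\rm trap}\|_{L^1}\le e^{-K/2}$, and the components other than $1,2,n$ have total weight at most $e^{-K/2}$. For $1\le t\le e^{K/2}$, the coefficients of $\log f_{j,t}$ are bounded by $(d/\sigma)^C$, and

$$
f_{j,t}(x)\le(C/\sigma)^de^{-c\|x\|^2},\qquad p_t(x)\ge e^{-C(d+\|x\|^2)}. \tag{5}
$$

The conclusions at time $t$ use only the first $t$ updates.

Theorem 2 follows from Lemma 5 and Proposition 1. To prove the proposition, we first show that two iterations order the components by variance.

**Lemma 6.** For $t=1,2$ we have $D(f_{j,t},G/n)=O(U)$. Moreover, there is $\lambda\in[c,C]$ such that

$$
\log\frac{f_{j,2}}{f_{i,2}}=-\lambda h(z_j-z_i)\,q+\varepsilon_j-\varepsilon_i\qquad\text{for all }i,j, \tag{6}
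$$

where $\varepsilon_j=x^\top M_jx+\langle l_j,x\rangle+a_j$ satisfies $[\varepsilon_j]=O(d\theta)$ and $\|M_j\|+\|l_j\|=O(U)$.

*Proof.* The update error, divided by a weight of order $1/n$, is $O(ne^{-\Lambda})\le h^2/d$. We absorb it in the errors below.

*First iteration.* The responsibilities have the form in Lemma 2, with

$$
\delta_j=\langle x-\bar m,\Sigma_0^{-1}\mu_j\rangle,\qquad w_j\propto\exp\big(-\tfrac12(\mu_j-\bar m)^\top\Sigma_0^{-1}(\mu_j-\bar m)\big).
$$

Here $w_j=(1+O(h))/n$ and $\|\delta_j\|_\psi=O(h/\sqrt d)$. Let $y_j=(\mu_j-\sum_iw_i\mu_i)/v_0$, so that $\|y_j\|=O(h/\sqrt d)$. Since $\|\Sigma_0^{-1}-I/v_0\|=O(v_0^{-2})$, Lemma 2 gives

$$
\rho_{j,0}/w_j=1+\langle x-\bar m,y_j\rangle+O(h^2/d)\quad\text{in }L^2(P).
$$

The linear term adds no mass, and it changes the first moment by $O(\|y_j\|)$. Its contribution to the second moment is

$$
\mathbb E\big[\langle A-\bar m,y_j\rangle(VI+AA^\top)+V(y_jA^\top+Ay_j^\top)\big].
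$$

This equals $u_jI$ plus a matrix of nuclear norm $O(\|y_j\|)$, where

$$
u_j=\mathbb E[V\langle A-\bar m,y_j\rangle]=-(1-2\omega)(v-\sigma^2)\,\frac hd\Big(z_j-\sum_iw_iz_i\Big)=O(U/d).
$$

By (4), the remainder changes the moments by $O(h^2/d)$ in $\|\cdot\|_{\rm m}$, and so changes the second moment by $O(h^2)$ in nuclear norm. Now normalize, subtract the outer product of the mean, apply $\Pi$, and use (3). It follows that $f_{j,1}$ has weight $(1+O(h))/n$, mean $\bar m+O(\theta)$, and covariance $\bar\Sigma+u_jI+E_j$ with $\|E_j\|_*=O(\theta)$.

*Second iteration.* Let $w'$ be the normalized weights at time 1, and let $\bar u=\sum_iw_i'u_i$. By Lemmas 1 and 3, the log-ratio of the $j$-th Gaussian to $G$ is $u_jq+O(\theta)$ in $\|\cdot\|_\psi$. Also $\|u_jq\|_\psi=O(U)$. Since $U^2\le\theta$, Lemma 2 gives

$$
\rho_{j,1}/w'_j=1+(u_j-\bar u)q+O(\theta)\quad\text{in }L^2(P).
$$

Given $(A,V)$, we have $\mathrm{Cov}(\|x\|^2,xx^\top)=2V^2I+4VAA^\top$. Consequently $\mathbb E_Pq=O(1)$, $\|\mathbb E_P[qx]\|=O(d)$, and

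$$
\mathbb E_P[q\,xx^\top]=\frac d{2v^2}\Big(\mathrm{Var}(V)\,I+\mathbb E[(V-v)AA^\top]\Big)+O(1)
$$

in operator norm. The matrix $\mathbb E[(V-v)AA^\top]$ has bounded nuclear norm. Therefore $f_{j,2}$ has weight $(1+O(h))/n$, mean $\bar m+O(U)$, and covariance $\bar\Sigma+u_j'I+E_j'$, where

$$
u_j'=\frac{d\,\mathrm{Var}(V)}{2v^2}(u_j-\bar u)=O(U),\qquad \|E_j'\|=O(U),\qquad\|E_j'\|_*=O(d\theta).
$$

Apply Lemma 3 and absorb the weight factor $1+O(h)$ into $\varepsilon_j$. This gives (6), with

$$
\lambda=(1-2\omega)(v-\sigma^2)\,\mathrm{Var}(V)/(2v^2).
$$

The two applications of Lemma 3 also give the bounds on $D$. ∎

We next determine which component leads on each mode. Let $s_{\rm in}=\sigma^2$, $s_{\rm mid}=1$ and $s_{\rm out}=\tau$. For $a\in\{{\rm in,mid,out}\}$, let $\mathcal T_a$ be the set of $x$ such that

- (i) $\big|\|x\|^2-s_ad\big|\le\kappa^4d/2$;
- (ii) $|\varepsilon_j(x)|\le K$ for all $j$;
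- (iii) $G_{\rm in}(x)\ge(2\pi)^{-d/2}e^{0.7d}$ if $a={\rm in}$, and $G_{\rm in}(x)\le e^{-d}P_a(x)$ otherwise.

**Lemma 7.** For each $a$, we have $P_a(\mathcal T_a^c)\le e^{-c\kappa^8d}$. Moreover,

$$
f_{j,2}\le e^{-3L}f_{n,2}\ \text{ on }\mathcal T_{\rm in}\ \ (j\ne n),\qquad f_{j,2}\le e^{-3L}f_{1,2}\ \text{ on }\mathcal T_{\rm out}\ \ (j\ne1), \tag{7}
$$

$$
e^{-L/2}\le f_{j,2}/f_{i,2}\le e^{-3K}\ \text{ on }\mathcal T_{\rm mid}\qquad(i\in\{1,2\},\ j>i). \tag{8}
$$

*Proof.* Condition (i) fails with probability at most $e^{-c\kappa^8d}$, by Gaussian and chi-square tail bounds.

For (ii), apply Lemma 1 to $c\varepsilon_j/U$. We have $d\theta/U=\kappa^9d$, $K/U=\kappa^8d$ and $P_a\le P/\omega$. Markov's inequality then bounds the failure probability by $Cn\exp(C\kappa^9d-c\kappa^8d)$.

For (iii), the AM–GM inequality gives $\det\Sigma_{\rm in}\le(\sigma^2+1/d)^d\le0.011^d$. Given $Y=y$, the quantity $\|\Sigma_{\rm in}^{-1/2}(y+\sigma\xi)\|$ is 1-Lipschitz in $\xi$, and by (1) its mean square is at most $2d$. By Gaussian concentration it is at most $\sqrt{3d}$ with probability $1-e^{-cd}$. This proves (iii) for $a={\rm in}$, because $-\frac12\log0.011-\frac32>0.7$.

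For the other two modes, let $b_i$ be the eigenvalues of $\Sigma_{\rm in}$. The formula for the affinity of two Gaussians gives

$$
\int\sqrt{G_{\rm in}P_a}\le\prod_i\Big(\frac{2\sqrt{b_is_a}}{b_i+s_a}\Big)^{1/2}\le\prod_i(4b_i)^{1/4}\le e^{-0.78d}.
$$

Markov's inequality for $\sqrt{G_{\rm in}/P_a}$ shows that (iii) fails with probability at most $e^{-0.28d}$.

Finally, (i) implies that $q\le-cd$ on $\mathcal T_{\rm in}$, that $q\ge cd$ on $\mathcal T_{\rm out}$, and that $\kappa^4d/4\le q\le\kappa^4d$ on $\mathcal T_{\rm mid}$. By genericity, the main term of (6) is at most $-c\kappa^2\Lambda$ in both cases of (7). In the case of (8), it lies in $[-C\kappa^3\Lambda,-c\kappa^6\Lambda]$. The remaining terms have absolute value at most $2K=2\kappa^7\Lambda$. Taking $\kappa_0$ small proves (7) and (8). ∎

The next lemma is the masking step. It shows that the components $2,\dots,n-1$ are updated as if $P_{\rm mid}$ were the only mode. The error is small relative to the weight of each component, however light it is.

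**Lemma 8.** Let $(f_j)$ be weighted Gaussians with covariances in $\mathcal S$, and let $b\in\{1,2\}$. Suppose that:

1. On $\mathcal T_{\rm in}$, $f_j\le e^{-3L}f_n$ for $j\ne n$. On $\mathcal T_{\rm out}$, $f_j\le e^{-3L}f_1$ for $j\ne1$.
2. On $\mathcal T_{\rm mid}$, $f_j\le e^{-2K}f_b$ for $j\ne b$.
3. For $1<j<n$, we have $f_j\ge e^{-L}f_b$ on $\mathcal T_{\rm mid}$, and $D(f_j,f_b)\le\kappa^{17/2}$.

Then one inexact update gives components $f_j^+$ with $D(f_j^+,g_j)\le\beta:=(d/\sigma)^4e^{-K}$, where

$$
g_n=(1-2\omega)G_{\rm in},\qquad g_j=\omega P_{\rm mid}\frac{f_j}{f_b}\ \ (1<j<n),\qquad g_1=\begin{cases}2\omega\,\mathcal N(0,\frac{1+\tau}2I),&b=1,\\ \omega P_{\rm out},&b=2.\end{cases}
$$

*Proof.* Call $n$, $b$ and $1$ the leaders of the inner, middle and outer modes. Since $n\le e^K$, each leader has responsibility $1-O(e^{-K})$ on the corresponding set $\mathcal T_a$. By Lemma 7 and Cauchy–Schwarz,

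$$
\int_{\mathcal T_a^c}(1+\|x\|^2)^2\,dP_a\le e^{-c\kappa^8d}. \tag{9}
$$

For $j\in\{1,n\}$, it follows that $\rho_jP$ is within $O(de^{-K})$ in $\|\cdot\|_{\rm m}$ of the weighted sum of the modes that $j$ leads. Applying $\mathcal M$ to that sum gives $g_j$, so Lemma 4 proves the claim.

Now let $1<j<n$. The bound on $D(f_j,f_b)$ shows that the quadratic part of $\log(f_j/f_b)$ has operator norm at most $\kappa^{17/2}$, and that its linear part has norm at most $2\kappa^{17/2}\sqrt d$. Hence $g_j$ is a weighted Gaussian with covariance between $I/2$ and $2I$ and mean of norm $O(\sqrt d)$. Its covariance lies in $\mathcal S$, because $\mathcal S$ is a linear space closed under inversion. Thus $\mathcal M(g_j)=g_j$. Its mass satisfies $W\ge\frac\omega2e^{-L}$.

On $\mathcal T_{\rm mid}$ we have $\omega\rho_jP_{\rm mid}=(1+O(e^{-K}))g_j$. This contributes $O(de^{-K}W)$ to the moment error. There are three other kinds of contribution:

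- The inner and outer modes, on their sets $\mathcal T_a$, contribute $O(de^{-3L})$.
- The complements of the sets $\mathcal T_a$ contribute $O(e^{-c\kappa^8d})$ by (9), and the inexact update contributes $e^{-\Lambda}$.
- The part of $g_j$ outside $\mathcal T_{\rm mid}$ contributes $O(e^{-c\kappa^8d})$. This follows from Cauchy–Schwarz, (9), and $\|f_j/f_b\|_{L^2(P_{\rm mid})}\le\exp(C\kappa^{17/2}d)$.

Their sum is at most $e^{-2L}\le e^{-K}W$. Lemma 4 with $\nu'=g_j$ and $\zeta=O(de^{-K})$ completes the proof. ∎

*Proof of Proposition 1.* Define two reference states $F'$ and $F$ by

$$
\begin{aligned}
F'_1&=2\omega\,\mathcal N(0,\tfrac{1+\tau}2I),& F'_j&=\omega P_{\rm mid}\,f_{j,2}/f_{1,2},& F'_n&=(1-2\omega)G_{\rm in},\\
F_1&=\omega P_{\rm out},& F_j&=\omega P_{\rm mid}\,f_{j,2}/f_{2,2},& F_n&=(1-2\omega)G_{\rm in},
\end{aligned}
$$

where $1<j<n$. Note that $F_1+F_2+F_n=P_{\rm trap}$. By Lemmas 6 and 7, the state at time 2 satisfies the hypotheses of Lemma 8 with $b=1$. Hence

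$$
D(f_{j,3},F'_j)\le\beta\quad\text{for all }j. \tag{10}
$$

We claim that any state with covariances in $\mathcal S$ that is within $D$-distance $1/d$ of $F$ or of $F'$, component by component, satisfies the hypotheses of Lemma 8 with $b=2$.

On the sets $\mathcal T_a$, such a perturbation changes each density by a bounded factor. For $1<j<n$, both reference states have

$$
F_j/F_2=F'_j/F'_2=f_{j,2}/f_{2,2}.
$$

So the conditions comparing these components with each other follow from (8) and Lemma 6.

It remains to compare the three groups. On every $\mathcal T_a$, the reference components with $1<j<n$ are within a factor $e^{\kappa d}$ of $P_{\rm mid}$. Component 1 is a constant multiple of $\mathcal N(0,sI)$ with $\max\{1.9,\tau/2\}\le s\le\tau$. At $\|x\|^2=\varrho d$,

$$
\frac1d\log\frac{\mathcal N(0,sI)}{P_{\rm mid}}=\frac12\Big[\varrho\Big(1-\frac1s\Big)-\log s\Big].
$$

This is at most $-0.08$ for $\varrho=1$, and at least $0.36$ for $\varrho=\tau$. For $\varrho=\tau$ we also have

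$$
\frac1d\log\frac{\mathcal N(0,sI)}{P_{\rm out}}=-\frac12\Big[\frac\tau s-1-\log\frac\tau s\Big]\ge-0.16 .
$$

On $\mathcal T_{\rm in}$, every reference component other than $n$ is at most $(2\pi)^{-d/2}e^{\kappa d}$. Together with (i) and (iii), these estimates bound every remaining ratio in hypotheses 1 and 2 by $e^{-d/20}$. The claim follows.

Apply Lemma 8 at time 3 and use (10). This gives $D(f_{j,4},F_j)\le3\beta$ for all $j$, with the better bound $\beta$ for $j\in\{1,2,n\}$. We now prove by induction that, for $4\le t\le e^{K/2}$,

$$
D(f_{j,t},F_j)\le\beta\ \ (j\in\{1,2,n\}),\qquad D(f_{j,t},F_j)\le2t\beta\ \ (2<j<n). \tag{11}
$$

By (3), we have $2t\beta\le1/d$, so Lemma 8 applies at time $t$ with $b=2$. For $j\in\{1,2,n\}$ its reference is $g_j=F_j$, so these errors do not accumulate. For every other $j$,

$$
D(g_j,f_{j,t})=D(\omega P_{\rm mid},f_{2,t})\le\beta .
$$

Thus $D(f_{j,t+1},f_{j,t})\le2\beta$, which completes the induction.

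By (11) and $|e^y-1|\le|y|e^{|y|}$, we have $\|f_{j,t}-F_j\|_{L^1}=O(d\beta)$ for $j\in\{1,2,n\}$. The total weight is $1+O(ne^{-\Lambda})$, so the other components have total weight $O(d\beta)$. For $C_0$ large, this weight and $\|p_t-P_{\rm trap}\|_{L^1}$ are both at most $e^{-K/2}$.

Finally, Lemma 6, (10) and (11) place each $f_{j,t}$ within $D$-distance $\kappa$ of $G$, of $G_{\rm in}$, or of some $\mathcal N(0,sI)$ with $1\le s\le\tau$. For $j=1$ the reference is never $G_{\rm in}$. This gives (5) and the bound on the coefficients. ∎

### A.2 Proof of Theorem 1

Assumption 1 holds with $\Lambda=\kappa^{10}d$, so Theorem 2 applies. Consider the event

$$
E=\{x:\big||x_2|-1\big|\le2\sigma\}.
$$

Then $P_{\rm in}(E)\ge0.954$. Under $G_{\rm in}$ the coordinate $x_2$ is a centered Gaussian, and any such density is at most $1/(|y|\sqrt{2\pi e})$ at $y$. Therefore

$$
G_{\rm in}(E)\le\frac{8\sigma}{0.8\sqrt{2\pi e}}\le0.242 .
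$$

It follows that $\mathrm{TV}(P,P_{\rm trap})=\frac12\mathrm{TV}(P_{\rm in},G_{\rm in})\ge0.356$, and the triangle inequality proves the theorem. Replacing $2\sigma$ by $4\sigma$ in $E$ gives the bound $0.99$ stated after Theorem 2. ∎

## Appendix B. Data-Dependent Variances and Finite Samples

### B.1 Proof of Theorem 3

We have $\mathrm{Cov}(\widetilde P)=\mathrm{Cov}(P)+r^2\mathbf 1_d\mathbf 1_d^\top$, whose diagonal entries lie in $[r^2+v,\,r^2+v+2]$. Both choices of $\Sigma_0$ therefore satisfy Assumption 1 with $v_0=\kappa^{-10}d$.

Assign each seed to the copy of $P$ that generated it, and use coordinates centered at that copy. We apply Lemma 5 to each copy, treating seeds from the other as discarded. Random seeding has $\phi_j=1/2$.

For k-means++, suppose that the earlier seeds lie in their balls $\mathbb B$. At the second draw, $\mathbb E_{\widetilde P}R^2\ge cr^2d$. We have $R^2\le C(d+\|x\|^2)$ on the copy containing the first seed, and $R^2\le C(r^2d+\|x\|^2)$ on the other. Thus (a) holds, and the first two seeds lie in different copies except with probability $O(r^{-2})\le\kappa$. Once both copies are seeded, (a) and (b) follow exactly as in Lemma 5. As there, we replace later draws by independent ones if one of these conditions fails. Hence both groups of seeds are generic with probability at least $1-C\kappa-Ce^{-cn}$.

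We show by induction on time that each group, with its weights doubled, follows an inexact trajectory for $P$. Let $\pi_t(x)$ be the total responsibility of the other group at a point $x\in\mathbb B$.

At $t=0$, the squared Mahalanobis distance from $x$ to a seed of its own group is $O(d/v_0)$. To a seed of the other group it is at least

$$
\frac{(2r-2\sqrt{2\tau})^2d}{v_0+1}\ge3d .
$$

So $\pi_0(x)\le e^{-d}$. At later times, the induction hypothesis and (5) give

$$
\pi_t(x)\le n(C/\sigma)^d\exp(Cd-cr^2d)\le e^{-d},
$$

because $r^2\ge\kappa^{-10}d/2$ and $\log(n/\sigma)\le d$.

For a component $j$, let $\rho_j$ be its responsibility within its own group, and let $\widetilde\rho_j$ be its responsibility among all components. The measures $2\widetilde\rho_j\widetilde P$ and $\rho_jP$ differ in two ways. The other group takes some mass from this copy, and component $j$ takes some mass from the other copy. Each of these masses is at most $e^{-d}+P(\mathbb B^c)\le e^{-cd}$. Fourth moments about either center are $O(r^4d^2)$, which is polynomial in $d$. By Cauchy–Schwarz, the moment error is at most $e^{-cd}\le e^{-\Lambda}$. This completes the induction, and Proposition 1 gives the first claim.

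Both $P$ and $P_{\rm trap}$ put mass $1-e^{-cd}$ on $\mathbb B$, and the two translates of $\mathbb B$ are disjoint. For the model (2), it follows that $\mathrm{TV}(\widetilde P,\widetilde P_{\rm trap})\ge0.356-e^{-cd}$. This gives the second claim. ∎

### B.2 Proof of Theorem 4

Let $\widehat P$ be the empirical measure. Let $\mathcal C$ be the set of $n$-tuples $(\log f_j)$ of quadratic polynomials with coefficients bounded by $(d/\sigma)^C$. For a suitable $C$, it contains every generic initial state and every state described in Proposition 1. By Lemma 5 and induction on time, it suffices to show that, with probability at least $1-C/d\ge1-\kappa$,

$$
\sup_{\mathcal C}\ \max_j\ \|\rho_j(\widehat P-P)\|_{\rm m}\le e^{-\Lambda}. \tag{12}
$$

Place a grid of mesh $e^{-\Lambda}d^{-10}$ on the coefficients. By (3), the logarithm of its size is

$$
O\big(nd^2(\Lambda+\log(d/\sigma))\big)\le e^{\Lambda/2}.
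$$

Since $0\le\rho_j\le1$, the function $\rho_j$ and all entries of $\rho_jx$ and $\rho_jxx^\top$ have $\|\cdot\|_\psi=O(1)$. By Bernstein's inequality, the empirical mean of one such entry deviates by more than $e^{-\Lambda}/(10d)$ with probability at most

$$
2\exp(-cNe^{-2\Lambda}/d^2)\le2\exp(-ce^\Lambda/d^2).
$$

A union bound shows that, with probability at least $1-1/d$, the moment error is at most $e^{-\Lambda}/2$ at every grid point.

Rounding to the grid changes each $\log f_i(x)$, and hence each $\rho_j(x)$, by $O(e^{-\Lambda}d^{-9}(1+\|x\|^2))$. By Markov's inequality,

$$
\int(1+\|x\|^2)^2\,d(\widehat P+P)\le d^3
$$

with probability at least $1-C/d$. On this event, rounding adds $O(e^{-\Lambda}d^{-6})$ to the moment error. This proves (12), and with it the theorem. ∎
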